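# Singular values do not determine the rates of classification with indirect observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)$ be a random couple with a binary label, and suppose that the training inputs are seen only through a known compact operator $A$. Loustau (2012) bounded the excess risk of regularized empirical risk minimizers in terms of a Bernstein parameter $\kappa$, an entropy exponent $\rho$, the smoothness $\gamma$ of the densities and the decay $k^{-\beta}$ of the singular values. He conjectured that the bound is minimax. We settle this question for the hard loss with $\kappa>1$, $\rho<1$ and $\gamma>1/2$, for doubly stochastic operators with uniformly bounded singular functions.

The minimax risk, in the worst case over classes of classifiers, lies between two explicit powers of $n$, up to a logarithmic factor. When $\beta>1$, every intermediate exponent occurs, for operators that share their singular values and differ only in the order of their eigenfunctions. Periodic convolutions have the slowest rate. This rate is the conjectured one if and only if $2\gamma(1+\rho)\le 2\kappa-1$.

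We also find the minimax exponent for Hölder densities under ordinary smooth additive noise. It shows that the rate previously presented as optimal for the hard loss can be improved by a power of $n$ when the margin is measured with Lebesgue measure.

## 1. Introduction

A classifier is often trained on degraded covariates, such as blurred images or binary features with flipped digits. Loustau [8] describes such problems by the following model.

- A couple $(X,Y)$ has an unknown law $P$, and $f_y$ is the density of $X$ given $Y=y$.
- We observe $n$ independent copies of $(Z,Y)$, where $Z$ given $Y=y$ has density $Af_y$ and $A$ is a known linear operator.
- From this sample we choose a classifier in a class $\mathcal G$. It is judged on a clean input $X$.

The procedure of [8] inserts a regularized estimator of the $f_y$ into the risk and minimizes the result. Suppose that $A$ has singular values of order $k^{-\beta}$ and that the $f_y$ lie in an ellipsoid of smoothness $\gamma$ in the singular basis. Theorem 3 of [8] then bounds the excess risk by $n^{-\tau_L}$, where

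$$
\tau_L=\frac{\kappa\gamma}{\gamma(2\kappa+\rho-1)+(2\kappa-1)\beta}. \tag{1.1}
$$

This extends the rates of [12, 7] for direct data, and it is conjectured in [8] to be minimax. (Numbers of statements in [8] refer to the arXiv version.)

The closest lower bound is due to Loustau and Marteau [10]. It concerns additive noise, a margin parameter at most one, and a specially constructed reference measure. Smooth boundaries are studied in [11], with bounds that do not match, and anisotropic upper bounds are given in [9]. We know of no lower bound for the setting of (1.1).

For estimation in Hilbert norms, minimax rates are well understood and are governed by the spectrum [4, 6, 2]. We show that classification behaves differently. For the hard loss with $\kappa>1$ and $\rho<1$, we obtain the following.

1. For doubly stochastic operators with uniformly bounded singular functions, and $\gamma>1/2$, the minimax exponent lies in an explicit interval. Periodic convolutions are at its lower end. That end equals $\tau_L$ exactly when $2\gamma(1+\rho)\le2\kappa-1$, and is larger otherwise.
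2. For $\beta>1$, every point of the interval is the exponent of such an operator. The examples have the same singular values, and their eigenfunctions are the Walsh functions in different orders.
3. For Hölder densities and ordinary smooth additive noise, we determine the exponent, and with it the range in which the hard-loss bound of [8, Section 3.1] is optimal.

The dependence on eigenfunctions has a simple origin. Two good classifiers differ on a set of small measure $m$, and both bias and variance involve the coefficients of the indicator of that set. Bessel's inequality bounds their norm by $\sqrt m$, which is sharp for a trigonometric basis. For independent signs the right bound is $m\sqrt{\log(e/m)}$.

Section 2 gives a general upper bound for the procedure of [8]. Section 3 states the minimax rates. Section 4 constructs the operators of item 2, Section 5 concludes, and Section 6 contains the proofs.

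## 2. General upper bound

Labels take values in $\{-1,1\}$. Densities are taken with respect to a measure $\nu$, and classifiers are subsets of a fixed set $K$ with $\nu(K)=1$. The risk for the hard loss is

$$
R(G)=\mathbb P(X\in G,\,Y=-1)+\mathbb P(X\in K\setminus G,\,Y=1).
$$

Put $\mu=\mathbb P(Y=1)f_1-\mathbb P(Y=-1)f_{-1}$. Then

$$
R(G)-R(G')=\int(\mathbf 1_{G'}-\mathbf 1_G)\,\mu\,d\nu .
$$

Throughout, $0<\rho<1$ and $\kappa=1+1/\alpha$ with $0<\alpha<\infty$. For this loss, the entropy and Bernstein hypotheses of [8] read as follows.

**(E)** For each $0<m\le1$, the class $\mathcal G$ is covered by at most $\exp(c_0m^{-\rho})$ brackets $\{G:G^-\subset G\subset G^+\}$ with $\nu(G^+\setminus G^-)\le m$.

**(B)** A minimizer $G^*$ of $R$ over $\mathcal G$ satisfies $\nu(G\triangle G^*)\le\kappa_0\,(R(G)-R(G^*))^{1/\kappa}$ for all $G\in\mathcal G$.

Condition (B) holds when $\mathcal G$ contains the Bayes classifier and the margin assumption $\nu\{x\in K:|\mu(x)|\le u\}\le Cu^\alpha$ is satisfied [12].

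Given a kernel $k_N$ with resolution $N$, let

$$
\hat\mu_N(x)=\frac1n\sum_{i=1}^nY_i\,k_N(Z_i,x).
$$

The estimator of [8] is a maximizer $\hat G_N$ of $\int_G\hat\mu_N\,d\nu$ over $\mathcal G$. We allow a tolerance $e^{-n}$, so that it can be chosen measurably in a countable dense subclass.

Let $\mathcal U(m)$ be the set of functions $u:K\to[-1,1]$ with $\|u\|_1\le m$, and write $u_N(z)=\int_K u(x)k_N(z,x)\,\nu(dx)$.

**Definition 1.** The kernel is *$(a,\Phi)$-regular* if $N^d\log n\le n$ and the following conditions hold.

- **(H1)** $|k_N|\le CN^{\beta+d}$, and $\mathbb E\,k_N(Z,x)^2\le CN^{2\beta+d}$ for $x\in K$.
- **(H2)** There is a random variable $V$, with $\mathbb EV^p\le C_p$ for every $p\ge 1$, such that
$$\frac1n\sum_i u_N(Z_i)^2\le VN^{2\beta}\Phi(m)^2\qquad\text{for all } m\le1,\ u\in\mathcal U(m).$$
- **(H3)** $\big|\int u\,(\mathbb E\hat\mu_N-\mu)\,d\nu\big|\le a(m)$ for all $m\le1$ and $u\in\mathcal U(m)$.

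Here $a(m)/m$ and $\Phi(m)/m$ are nonincreasing on $(0,1]$, and $\Phi(m)/\sqrt m$ is nondecreasing.

**Theorem 1.** *Suppose that (E) and (B) hold and that the kernel is $(a,\Phi)$-regular. Set*

$$
\Psi(m)=a(m)+\frac{N^\beta}{\sqrt n}\min\Big\{\Phi(m)\,m^{-\rho/2},\ m\sqrt{N^d\log n}\Big\}.
$$

*If $n^{-C_1}\le m_0\le1$ and $\Psi(m_0)\le C_1m_0^\kappa$, then for $n$ large enough*

$$
\mathbb ER(\hat G_N)-R(G^*)\le Cm_0^\kappa .
$$

*Without (E), the same holds with the minimum replaced by its second term.*

The analysis of [8] corresponds to $\Phi(m)=\sqrt m$ and to the first term of the minimum. The gains below come from smaller functions $\Phi$ and from the second term.

## 3. Applications

For a given operator and regularity assumption, define

$$
\mathcal R_n=\sup_{\mathcal G}\ \inf_{\hat G}\ \sup_P\ \big\{\mathbb ER(\hat G)-R(G^*)\big\}.
$$

Here $\mathcal G$ satisfies (E), the estimator takes its values in $\mathcal G$ as in [8], and $P$ satisfies (B) and the regularity assumption. Section 3.3 gives stronger forms of the lower bounds.

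All bounds are stated for $n$ large enough. Upper bounds hold for any $c_0,\kappa_0$ and are attained by $\hat G_N$. Lower bounds hold once $c_0$ and $\kappa_0$ exceed constants that depend on the other parameters. We write

$$
L_n=(\log n)^{(1+\alpha)/2}.
$$

### 3.1. Errors-in-variables case

Let $\nu$ be Lebesgue measure on $\mathbb R^d$ and $K=[0,1]^d$. Let $Z=X+\epsilon$, where $\epsilon$ is independent of $(X,Y)$ and has density $\eta=\prod_i\eta_i$.

**(A1)** The Fourier transforms $\mathcal F\eta_i$ are continuously differentiable. For some $\beta_i>1/2$ and all real $s$,

$$
|\mathcal F\eta_i(s)|\asymp(1+|s|)^{-\beta_i},\qquad |(\mathcal F\eta_i)'(s)|\le C(1+|s|)^{-\beta_i}.
$$

We put $\beta=\sum_i\beta_i$. The bound on the derivative is of the kind used in [10] and serves only for the lower bound.

**(R1)** The densities $f_{\pm1}$ belong to the Hölder class $\Sigma(\gamma,L)$, with $\gamma,L>0$, and are bounded by $L$.

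**Theorem 2.** *Assume (A1) and (R1), and let*

$$
\tau=\frac{(1+\alpha)\gamma}{2\gamma+2\beta+\min\{\alpha\gamma(1+\rho),\,d\}} .
$$

*Then $c\,n^{-\tau}\le\mathcal R_n\le CL_n\,n^{-\tau}$. The factor $L_n$ can be removed if $\alpha\gamma(1+\rho)\le d$.*

*Moreover, the upper bound $CL_n\,n^{-(1+\alpha)\gamma/(2\gamma+2\beta+d)}$ holds for every class under (B) alone.*

The hard-loss computation of [8, Section 3.1] corresponds to the first term of the minimum. It therefore has the right exponent exactly when $\alpha\gamma(1+\rho)\le d$.

The example treated there has $\rho=d/(\alpha\gamma)$ and never meets this condition. Its exponent $(1+\alpha)\gamma/(\gamma(2+\alpha)+2\beta+d)$, presented as minimax, is improved by the last assertion of Theorem 2. This does not contradict the lower bound of [10], whose reference measure is not Lebesgue measure. For direct data, the corresponding gain is known from Audibert and Tsybakov [1] and Rigollet and Vert [13].

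### 3.2. General case with singular value decomposition

Now $\nu$ is a nonatomic probability measure and $K$ is the whole space. We take $d=1$ in Definition 1.

**(A2)** The operator $A$ maps probability densities to probability densities, and $A1=1$. It satisfies $A\phi_k=b_k\psi_k$, where $(\phi_k)_{k\ge1}$ is an orthonormal basis of $L_2(\nu)$, $(\psi_k)_{k\ge1}$ is orthonormal, and $\phi_1=1$. For some $\beta>0$ and $B<\infty$,

$$
b_k\asymp k^{-\beta},\qquad |\phi_k|\le B,\qquad|\psi_k|\le B .
$$

**(R2)** $\sum_kk^{2\gamma}\langle f_{\pm1},\phi_k\rangle^2\le L$, where $\gamma>1/2$ and $L>1$.

The rate depends on how strongly the singular functions can concentrate on small sets. For $0\le h\le1$, consider the following condition.

**(C$_h$)** For all $j\ge0$, $m\le1$ and $u\in\mathcal U(m)$,

$$
\sum_{2^j<k\le2^{j+1}}\langle u,\phi_k\rangle^2\le C\,2^{hj}\,m^2\log(e/m).
$$

Condition (C$_1$) follows from (A2). Define

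$$
h_*=\min\Big\{1,\frac{2\alpha\gamma}{2+\alpha}\Big\},\qquad
\tau(h)=\frac{(1+\alpha)(\gamma-h/2)}{2\gamma+2\beta+\min\{\alpha\rho(\gamma-h/2),\,1-h\}} .
\tag{3.1}
$$

On $[0,h_*]$, the function $\tau$ is continuous and strictly decreasing.

**Theorem 3.** *Assume (A2) and (R2).*

*(i) For every such operator,*

$$
c\,n^{-\tau(0)}\le\mathcal R_n\le CL_n\,n^{-\tau(h_*)} .
$$

*The factor $L_n$ can be removed if $2\gamma(1+\rho)\le2\kappa-1$.*

*(ii) If (C$_h$) holds for some $h\in[0,h_*]$, then $\mathcal R_n\le CL_n\,n^{-\tau(h)}$.*

**Theorem 4.** *Assume (R2).*

*(i) Let $A$ be a convolution on the circle satisfying (A2), with $(\phi_k)$ the trigonometric basis ordered by frequency. Then $\mathcal R_n\ge c\,n^{-\tau(h_*)}$.*

*(ii) Let $\beta>1$. There are self-adjoint operators $A_h$, $0\le h\le1$, on $L_2[0,1]$ that satisfy (A2). They all have the same singular values, and their eigenfunctions are the Walsh functions. For each $h\in[0,h_*]$, the operator $A_h$ gives*

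$$
c\,n^{-\tau(h)}\le\mathcal R_n\le CL_n\,n^{-\tau(h)} .
$$

Thus, for $\beta>1$, the set of minimax exponents compatible with (A2) and (R2) is exactly the interval $[\tau(h_*),\tau(0)]$.

To compare with (1.1), take $h=2\alpha\gamma/(2+\alpha)$ in (3.1) and keep only the first term of the minimum. The result is $\tau_L$. Hence $\tau(h_*)\ge\tau_L$, with equality if and only if

$$
2\gamma(1+\rho)\le2\kappa-1. \tag{3.2}
$$

Under (3.2), the rate of [8, Theorem 3] is minimax for periodic convolutions, with no logarithmic gap. In particular, the further gain for 0–1 valued losses suggested by the second part of [8, Lemma 6] is not available on ellipsoids in general. When (3.2) fails, the conjectured rate is not minimax for the hard loss for any operator satisfying (A2).

As an example, take $\beta=2$, $\gamma=1$, $\alpha=4$ and $\rho=1/2$. Then $\tau_L=1/4$, while the true exponents fill the interval $[5/12,\,5/7]$. In this case the order of the eigenfunctions decides whether a rate faster than $n^{-1/2}$ is possible.

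### 3.3. Restriction to a fixed class containing the Bayes classifier

The definition of $\mathcal R_n$ allows the hardest class to depend on $n$, and it forces the estimator to stay in that class. Both features can be removed in the following cases.

**Theorem 5.** *Consider one of the following settings, and let $\tau$ be its exponent:*

- *Theorem 2 with $\alpha\gamma\le d$;*
- *Theorem 4(i) with $2\alpha\gamma\le2+\alpha$;*
- *Theorem 4(ii) with any $h\in[0,h_*]$.*

*There is a single class $\mathcal G$ satisfying (E) with the following property. For all large $n$ and every data-dependent set $\hat G\subset K$,*

$$
\sup_P\big\{\mathbb ER(\hat G)-R(G^*)\big\}\ge c\,n^{-\tau},
$$

*where $P$ ranges over the laws that satisfy the regularity assumption and (B), and for which $G^*$ is a Bayes classifier.*

*In the third setting with $\alpha\le1$, these laws can also be required to satisfy the margin assumption.*

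The first two settings include all the cases in which the bounds of [8] were found above to be sharp for convolutions.

## 4. Complexity from the singular functions

We now construct the operators $A_h$. Binary digits identify $[0,1]$ with the group $\{-1,1\}^{\mathbb N}$. The Walsh functions are the finite products of coordinates.

Fix an absolute constant $j_1\ge2$, chosen in Section 6.6. For $j\ge j_1$, let

$$
l_j=\lfloor h(j-j_1)\rfloor,\qquad S_j=2^{\,j-1-l_j}.
$$

Label the coordinates as $s_1,s_2,\dots$ and $r_{j,i}$, where $j\ge j_1$ and $1\le i\le S_j$. Let $\Gamma_j$ consist of the functions $\chi\,r_{j,i}$, where $\chi$ is the product of any subset of $s_1,\dots,s_{l_j}$. Then $|\Gamma_j|=2^{j-1}$. Call a Walsh function *residual* if it is not the constant, not an $s_l$, and not in any $\Gamma_j$. Fix an enumeration of the residual functions.

Order the Walsh system as follows.

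- Put $\phi_1=1$.
- For $j\ge j_1$, place $\Gamma_j$ and the next residual function in the block $2^j<k\le2^{j+1}$.
- Fill all free positions with $s_1,s_2,\dots$, in this order.

Every Walsh function is used exactly once, and $s_l$ has index at most $Cl$.

For $\beta>1$, let $b_1=1$ and $b_k=k^{-\beta}/\sum_{i\ge2}i^{-\beta}$ for $k\ge2$. The function $1+\sum_{k\ge2}b_k\phi_k$ is a probability density. We define $A_h$ as convolution with it on the group. In other words, $Z$ is obtained by flipping a random set of digits of $X$. We have $A_h\phi_k=b_k\phi_k$, so (A2) holds.

**Lemma 1.** *The operator $A_h$ satisfies (C$_h$).*

The functions in the span of $\Gamma_j$ can be localized on sets of measure about $2^{-hj}$, and Lemma 1 says that they cannot be concentrated much further. Its proof rests on a classical consequence of Khintchine's inequality, familiar from lacunary series [14] and as the level-one inequality [15].

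## 5. Conclusion

Under (A2) and (R2), the parameters $(\kappa,\rho,\gamma,\beta)$ locate the exponent of classification only within an interval. Its position in that interval depends on the singular functions. In all the cases whose exponent we have determined, the procedure of [8] attains it once its resolution is suitably tuned.

Some questions remain open. Our bounds differ by the factor $L_n$ outside the ranges indicated in Theorems 2 and 3. The intermediate exponents are realized only for $\beta>1$. Apart from the last assertion of Theorem 5, the lower bounds are proved under (B), and not under the stronger margin assumption. Finally, the choice of $N$ is not adaptive.

## 6. Proofs

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $N$, the law or the class. We write $\|\cdot\|_{L^p}$ for moments of random variables.

### 6.1. Proof of Theorem 1

Let

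$$
T(m)=\sup\Big\{\Big|\int(\mathbf 1_G-\mathbf 1_{G^*})(\hat\mu_N-\mu)\,d\nu\Big|:\ G\in\mathcal G,\ \nu(G\triangle G^*)\le m\Big\}.
$$

We first show that, for each fixed $p\ge2$,

$$
\|T(m)\|_{L^p}\le C_p\Psi(m),\qquad m_0\le m\le1. \tag{6.1}
$$

By (H3), it suffices to treat $D=\hat\mu_N-\mathbb E\hat\mu_N$ in place of $\hat\mu_N-\mu$.

*First bound.* By symmetrization, we may replace $\int uD$ by $n^{-1}\sum_i\varepsilon_iY_iu_N(Z_i)$, where the $\varepsilon_i$ are independent signs. We chain from $G^*$ along nets of radii $m_l=2^{-l}m$ for the distance $\nu(\cdot\triangle\cdot)$.

At level $l$ there are at most $\exp(Cm_l^{-\rho})$ links, each in $\mathcal U(3m_l\wedge1)$. Given the sample, (H2) makes each link subgaussian with parameter $C\sqrt{V/n}\,N^\beta\Phi(m_l)$. The $L^p$ norm of the supremum is therefore at most

$$
C_p\frac{N^\beta}{\sqrt n}\sum_{l\ge0}\Phi(m_l)\,m_l^{-\rho/2}\le C_p\frac{N^\beta}{\sqrt n}\,\Phi(m)\,m^{-\rho/2}.
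$$

The last step uses $\Phi(m_l)\le2^{-l/2}\Phi(m)$ and $\rho<1$.

*Second bound.* Take $q=\log n\ge p$. By (H1) and the moment form of Bernstein's inequality [3, Chapter 2], for every $x\in K$,

$$
\|D(x)\|_{L^q}\le C\Big(\sqrt{\frac{qN^{2\beta+d}}n}+\frac{qN^{\beta+d}}n\Big)\le C\frac{N^\beta}{\sqrt n}\sqrt{N^d\log n}.
$$

By Fubini's theorem, the same bound holds for the $L^q$ norm of the random variable $(\int_K|D|^q\,d\nu)^{1/q}$. For $u\in\mathcal U(m)$, Hölder's inequality gives

$$
\Big|\int uD\,d\nu\Big|\le m^{1-1/q}\Big(\int_K|D|^q\,d\nu\Big)^{1/q}.
$$

Since $m\ge n^{-C_1}$, we have $m^{-1/q}\le e^{C_1}$. This proves (6.1). The second bound does not use (E).

*Localization.* Since $\Psi(m)/m$ is nonincreasing, (6.1) gives $\|T(m)\|_{L^p}\le C_p\,m\,m_0^{\kappa-1}$ for all $m\ge m_0$. Let $\mathcal E=R(\hat G_N)-R(G^*)$. The definition of $\hat G_N$ and (B) give

$$
\mathcal E\le T(\kappa_0\mathcal E^{1/\kappa})+e^{-n}.
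$$

By Markov's inequality, for every $i\ge0$,

$$
\mathbb P\big(2^{i\kappa}m_0^\kappa<\mathcal E\le2^{(i+1)\kappa}m_0^\kappa\big)\le\mathbb P\big(T(C2^im_0)\ge2^{i\kappa-1}m_0^\kappa\big)\le C_p\,2^{-ip(\kappa-1)} .
$$

Choose $p>\kappa/(\kappa-1)$ and sum over $i$. $\square$

### 6.2. Upper bounds in Theorems 2 and 3

The following parameters are used in all the remaining proofs.

- In Section 3.1, let $x=\alpha\gamma$ and $v=\min\{x,d\}$.
- In Section 3.2, for $h\in[0,h_*]$, let $x=\alpha(\gamma-h/2)$ and $v=h$. Then $v\le x$, with equality exactly when $h=2\alpha\gamma/(2+\alpha)$.

In both cases put

$$
z=\min\{\rho x,\ d-v\},\qquad w=\frac{2x}\alpha+2\beta+v+z . \tag{6.2}
$$

The exponent to be established is $\kappa x/w$. Let $N\asymp n^{1/w}$ be a power of two. Since $w>d$, we have $N^d\log n\le n$ for large $n$.

*Deconvolution kernel.* Let $\mathcal K$ have a smooth even Fourier transform, supported in $[-1,1]^d$ and equal to one near the origin. Define $k_N(z',x')=\mathcal K_{\eta,N}(x'-z')$, where

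$$
\mathcal F\mathcal K_{\eta,N}(s)=\frac{\mathcal F\mathcal K(s/N)}{\mathcal F\eta(s)} .
$$

This transform is bounded by $CN^\beta$, and the density of $Z$ is bounded by $L$. Fourier inversion and Plancherel's identity give (H1).

The mean $\mathbb E\hat\mu_N$ is the convolution of $\mu$ with $N^d\mathcal K(N\cdot)$. All moments of $\mathcal K$ of positive order vanish, so Taylor's formula gives (H3) with $a(m)=CmN^{-\gamma}$.

For (H2), note that $u_N$ has spectrum in $[-N,N]^d$ and that $\|u_N\|_2^2\le CN^{2\beta}m$. Thus $u_N=u_N*\vartheta_N$, where $\vartheta_N=N^d\vartheta(N\cdot)$ for a fixed Schwartz function $\vartheta$. By Cauchy–Schwarz, $u_N^2\le C\,u_N^2*|\vartheta_N|$.

Partition $\mathbb R^d$ into cubes $Q$ of side $1/N$, and let $n_Q$ count the $Z_i$ in $Q$. We obtain

$$
\frac1n\sum_iu_N(Z_i)^2\le CV\|u_N\|_2^2,\qquad V=\frac{N^d}n\max_Qn_Q .
$$

The cubes have probabilities $p_Q\le LN^{-d}$ with sum one. For $y\ge\max\{1,2eL\}$ and $y'=yn/N^d\ge y\log n$, the binomial tail bound gives

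$$
\mathbb P(V\ge y)\le\sum_Q\Big(\frac{enp_Q}{y'}\Big)^{y'}\le en\,2^{1-y\log n}.
$$

Hence the moments of $V$ are bounded uniformly in $n$, and (H2) holds with $\Phi(m)=C\sqrt m$.

*Spectral cut-off.* Take $k_N(z',x')=\sum_{k\le N}b_k^{-1}\psi_k(z')\phi_k(x')$. The $f_y$ are bounded because $\gamma>1/2$. So are the $Af_y$, because $A$ is positive and $A1=1$. This gives (H1).

Suppose that (C$_{h'}$) holds. We take $h'=h$ for Theorem 3(ii), and $h'=1$, $h=h_*$ for Theorem 3(i). Put

$$
\Phi(m)=C\min\Big\{\sqrt m,\ m\sqrt{N^{h'}\log(e/m)}\Big\}.
$$

For $u\in\mathcal U(m)$, Bessel's inequality and summation of (C$_{h'}$) over dyadic blocks give

$$
\sum_{k\le N}b_k^{-2}\langle u,\phi_k\rangle^2\le N^{2\beta}\Phi(m)^2 .
$$

So (H2) holds with $V$ the operator norm of the empirical Gram matrix of $\psi_1,\dots,\psi_N$, provided that its moments are bounded.

We use the matrix Chernoff inequality [16]. It states that independent positive semidefinite $N\times N$ matrices $X_i$, with $\|X_i\|\le r$ and $\|\sum_i\mathbb EX_i\|\le y_0$, satisfy

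$$
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le N(ey_0/y)^{y/r}\qquad\text{for }y\ge ey_0 .
$$

Here $y_0\le C$ and $r=B^2N/n\le B^2/\log n$, which bounds all moments of $V$.

For the bias, apply Cauchy–Schwarz in each block. Since $\gamma>h'/2$,

$$
\Big|\sum_{k>N}\langle\mu,\phi_k\rangle\langle u,\phi_k\rangle\Big|\le C\sum_{2^j\ge N}2^{-j\gamma}\min\Big\{\sqrt m,\ m\sqrt{2^{h'j}\log(e/m)}\Big\}\le CN^{-\gamma}\Phi(m).
$$

Thus (H3) holds with $a(m)=CN^{-\gamma}\Phi(m)$.

*Calibration.* Let $m=N^{-x}$, so that $m^\kappa=mN^{-x/\alpha}$. By (6.2),

$$
N^\beta n^{-1/2}\asymp N^{-x/\alpha-(v+z)/2}.
$$

In the spectral case, $\Phi(m)\le CmN^{v/2}\sqrt{\log n}$, and the logarithm is absent when $v=x$. In both models it follows that $a(m)\le Cm^\kappa\sqrt{\log n}$.

If $z=d-v$, the second term of the minimum contributes at most $Cm^\kappa\sqrt{\log n}$ to $\Psi(m)$. If $z=\rho x$, the first term contributes at most the same amount. (In the deconvolution case, $z=\rho x$ forces $v=x$.)

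Therefore $\Psi(m)\le Cm^\kappa\sqrt{\log n}$, and Theorem 1 applies with $m_0=m(\log n)^{\alpha/2}$. The resulting bound is $CL_n\,n^{-\kappa x/w}$.

When $v=x$ and $z=\rho x$, no logarithm appears and we take $m_0=m$. These are the logarithm-free cases of Theorems 2 and 3. For the last assertion of Theorem 2, use $w=2\gamma+2\beta+d$ and only the second term of the minimum. $\square$

### 6.3. Two reductions for the lower bounds

Let $f^0=1$ in the spectral case. In the deconvolution case, follow Fan [5] and let $f^0$ be a product of Cauchy densities. We choose its scale so large that it satisfies (R1) with radius $L/4$.

For a function $\mu$ supported in $K$ with $|\mu|\le f^0/2$, let $P_\mu$ have joint density $(f^0+y\mu)/2$. This agrees with the earlier meaning of $\mu$. The conditional densities are $(f^0\pm\mu)/(1\pm\int\mu)$. They satisfy (R1) or (R2) whenever the supremum norm and the Hölder or ellipsoid norm of $\mu$ are below a small constant. We then call $\mu$ *allowed*.

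If $\mu$ and $\mu+\Delta$ are allowed, the Kullback divergence between the corresponding laws of $(Z,Y)$ is at most their $\chi^2$ divergence. The latter is at most $2I(\Delta)$, where

$$
I(\Delta)=\int\frac{(A\Delta)^2}{Af^0}\,d\nu .
$$

Let $N=2^j$ with $j$ large, and put

$$
m=N^{-x},\qquad t=c_1N^{-x/\alpha}.
$$

Each construction below produces an integer $S\asymp N^z$ and functions $(\Delta_\omega)_{\omega\in\Omega}$ such that

$$
|\Omega|\ge16,\qquad cS\le\log|\Omega|\le S,\qquad I(\Delta_\omega)\le Ct^2N^{-2\beta-v}. \tag{6.3}
$$

The constants in (6.3) do not depend on $c_1$. For $n\le N^w$, (6.2) gives $nI(\Delta_\omega)\le Cc_1^2N^z$. We fix $c_1$ so small that $8nI(\Delta_\omega)\le\log|\Omega|$.

By Fano's inequality [17], any estimator of $\omega$ among the laws $P_{\mu+\Delta_\omega}$ then errs with probability at least $1/2$ for some $\omega$. Note also that $\log|\Omega|\le Cm^{-\rho}$ and $tm\asymp m^\kappa$. Given $n$, we use the smallest available $j$ with $N^w\ge n$, so that $m^\kappa\asymp n^{-\kappa x/w}$.

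**Lemma 2.** *Suppose that the $\Delta_\omega$ are allowed and satisfy (6.3). Suppose that a set $W\subset K$ with $\nu(W)\ge m$ satisfies, for all $\omega\ne\omega'$,*

$$
\int_{W\cap\{\Delta_\omega>0\}}\Delta_\omega\,d\nu-\int_{W\cap\{\Delta_{\omega'}>0\}}\Delta_\omega\,d\nu\ \ge\ c\,t\,\nu(W). \tag{6.4}
$$

*Then $\mathcal R_n\ge c\,m^\kappa$ for $n\le N^w$.*

*Proof.* Lyapunov's convexity theorem states that the range of a nonatomic finite-dimensional vector measure is convex. It provides a set $W'\subset W$ on which the integrals of $1$ and of all the functions $\Delta_\omega\mathbf 1_{\{\Delta_{\omega'}>0\}}$ are $m/\nu(W)$ times their integrals on $W$.

Let $\mathcal G$ consist of the sets $G_\omega=W'\cap\{\Delta_\omega>0\}$. One bracket of size $m$ covers $\mathcal G$, and $\log|\mathcal G|\le Cm^{-\rho}$. So (E) holds.

Under $P_{\Delta_\omega}$, every member other than $G_\omega$ has excess risk at least $ctm\asymp m^\kappa$ and lies within distance $m$ of $G_\omega$. So (B) holds with $G^*=G_\omega$. Fano's inequality concludes. $\square$

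**Lemma 3.** *Let $j$ run over the large terms of an arithmetic progression, and write $m_j=2^{-jx}$. Suppose that $\mu_j$ and $\mu_{j,\omega}=\mu_j+\Delta_{j,\omega}$ are allowed, and that (6.3) holds. Suppose that the sets $G_{j,\omega}=\{\mu_{j,\omega}>0\}$ lie in a set $W_j$ with $\nu(W_j)\le Cm_j$. Assume finally that*

$$
\int_{G_{j,\omega}\triangle G_{j,\omega'}}\min\{|\mu_{j,\omega}|,|\mu_{j,\omega'}|\}\,d\nu\ge c\,m_j^\kappa\qquad(\omega\ne\omega'), \tag{6.5}
$$

$$
\int_{G_{j,\omega}\triangle G_{i,\omega'}}|\mu_{j,\omega}|\,d\nu\ge c\max\{m_i,m_j\}^\kappa\qquad(i\ne j). \tag{6.6}
$$

*Then the class of all the $G_{j,\omega}$ satisfies the first assertion of Theorem 5, with $\tau=\kappa x/w$.*

*Proof.* For any $j$, the sets of levels $i\ge j$ lie in one bracket of size $\sum_{i\ge j}\nu(W_i)\le Cm_j$. There are at most $\exp(Cm_j^{-\rho})$ sets of lower levels. This gives (E).

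Under $P_{\mu_{j,\omega}}$, the set $G_{j,\omega}$ is a Bayes classifier, and any $G\subset K$ has excess risk $\int_{G\triangle G_{j,\omega}}|\mu_{j,\omega}|\,d\nu$. Since $\nu(G_{j,\omega}\triangle G_{i,\omega'})\le C\max\{m_i,m_j\}$, conditions (6.5) and (6.6) give (B).

By (6.5), the excess risks of any set under two distinct laws of level $j$ add up to at least $cm_j^\kappa$. A set can thus have excess risk below $cm_j^\kappa/2$ for at most one $\omega$. Fano's inequality concludes. $\square$

### 6.4. Lower bound in Theorem 3

Take $h=v=0$, so that $t=c_1N^{-\gamma}$ and $0<z\le1$. Let $S=\lceil N^z\rceil\le N$. For $\omega\in\{-1,1\}^S$, put

$$
\xi_\omega=S^{-1/2}\sum_{i=1}^S\omega_i\phi_{N+i},\qquad\Delta_\omega=t\,\xi_\omega .
$$

The ellipsoid norm of $\Delta_\omega$ is at most $Cc_1$, and $\|\Delta_\omega\|_\infty\le c_1BN^{1/2-\gamma}$. So $\Delta_\omega$ is allowed. Also $I(\Delta_\omega)=\|A\Delta_\omega\|_2^2\le Ct^2N^{-2\beta}$.

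For uniformly distributed $\omega$, we have $\mathbb E\|\xi_\omega\|_4^4\le3B^4$. At least half of the sign vectors therefore satisfy $\|\xi_\omega\|_4^4\le6B^4$, and we call them good. The inequality $1=\|\xi_\omega\|_2^2\le\|\xi_\omega\|_1^{2/3}\|\xi_\omega\|_4^{4/3}$ shows that a good vector has $\|\xi_\omega\|_1\ge4c_3$, where $4c_3=(6B^4)^{-1/2}$. Since $\xi_\omega$ has mean zero,

$$
\int_{\{\xi_\omega>0\}}\xi_\omega\,d\nu\ge2c_3 .
$$

For a fixed set $G$, Bessel's and Hoeffding's inequalities give

$$
\mathbb P_\omega\Big(\int_G\xi_\omega\,d\nu>c_3\Big)\le e^{-c_3^2S/2}.
$$

Conditioning on $\omega$ being good at most doubles this probability.

Now draw $\lfloor e^{c_3^2S/8}\rfloor$ good vectors independently. By a union bound, for large $S$ there is an outcome in which $\int_{\{\xi_{\omega'}>0\}}\xi_\omega\,d\nu\le c_3$ for every ordered pair of different draws. These vectors are then distinct. They satisfy (6.3), and (6.4) with $W=K$. Lemma 2 gives the result. $\square$

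### 6.5. Lower bounds for convolutions

We treat Theorem 2 and Theorem 4(i) together, with $h=h_*$ in the latter. In both cases $v=\min\{x,d\}>0$.

Fix an integer $R\ge\max\{\beta,\gamma\}$. Let $\varphi_0$ be the derivative of order $R+1$ of a nonzero smooth function compactly supported in $(0,1)$. Let $\varphi$ be the tensor product of $d$ copies of $\varphi_0$. For a cell $Q$ of the grid of mesh $1/N$, let $\varphi_Q$ be the copy of $\varphi$ rescaled to $Q$, with the same height.

Put

$$
S=\max\{32,\lceil N^z\rceil\},\qquad M=\lceil N^{d-v-z}\rceil .
$$

Choose $S$ disjoint groups of $M$ cells in $K$. Their union $W$ has measure $\nu(W)\asymp N^{-v}$.

The Varshamov–Gilbert lemma [17] provides a set $\Omega\subset\{-1,1\}^S$ with $|\Omega|\ge2^{S/8}$ and pairwise Hamming distances at least $S/8$. Define

$$
\Delta_\omega=t\sum_{i=1}^S\omega_i\sum_{Q\text{ in group }i}\varphi_Q .
$$

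On a group where $\omega_i\ne\omega_i'$, we have $\Delta_\omega=-\Delta_{\omega'}$. Hence

$$
\int_{\{\Delta_\omega\Delta_{\omega'}<0\}}\min\{|\Delta_\omega|,|\Delta_{\omega'}|\}\,d\nu\ge\tfrac18\|\varphi\|_1\,t\,\nu(W). \tag{6.7}
$$

*Regularity.* In the deconvolution case, $t=c_1N^{-\gamma}$ and the supports are disjoint. The Hölder norm of $\Delta_\omega$ is therefore at most $Cc_1$.

On the circle, the inequality $k^{2\gamma}\le N^{2\gamma}(1+(k/N)^{2R})$ bounds the squared ellipsoid norm by

$$
CN^{2\gamma}\big(\|\Delta_\omega\|_2^2+N^{-2R}\|\Delta_\omega^{(R)}\|_2^2\big)\le Ct^2N^{2\gamma-v}\le Cc_1^2 .
$$

In both cases $\Delta_\omega$ is allowed.

*Information.* In the deconvolution case, $\eta*f^0(y)\ge c\prod_i(1+y_i^2)^{-1}$. For $J\subset\{1,\dots,d\}$, let $\Delta^J(y)=\Delta_\omega(y)\prod_{i\in J}y_i$. Plancherel's identity, the product rule and (A1) give

$$
I(\Delta_\omega)\le C\sum_J\int|\mathcal F\Delta^J(s)|^2\prod_i(1+|s_i|)^{-2\beta_i}\,ds .
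$$

We use the inequality

$$
(1+|s_i|)^{-2\beta_i}\le N^{-2\beta_i}\big(1+|N/s_i|^{2R}\big) \tag{6.8}
$$

and expand the product. Up to the factor $N^{-2\beta}$, each term is the squared $L_2$ norm of a function obtained from $\Delta^J$ as follows: in each of some set of variables, integrate $R$ times and multiply by $N^R$.

On each cell, $\Delta^J$ is a tensor product of univariate functions with $R$ vanishing moments. The functions just described are therefore still supported in $W$, and they are bounded by $Ct$. Thus

$$
I(\Delta_\omega)\le Ct^2N^{-2\beta}\nu(W).
$$

On the circle, $I(\Delta_\omega)=\|A\Delta_\omega\|_2^2$. The same bound follows from Parseval's identity and (6.8) at the nonzero frequencies. So (6.3) holds in both cases.

*Conclusion.* If $x>d$, then $\nu(W)\ge m$, and (6.7) implies (6.4). Lemma 2 gives the lower bound.

If $x\le d$, then $\nu(W)\asymp m$. This is the case of the first two settings of Theorem 5, and we use Lemma 3.

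For large $j$, choose disjoint cubes $C_j\subset K$ of side $\asymp j^{-2}$. Let $\zeta_j$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported in $C_j$ and equal to one on the concentric cube of half the side. Since $m_j$ decreases geometrically, the set $W=W_j$ of level $j$ can be placed in that smaller cube. Put

$$
\mu_j=-c_2\sum_{i<j}i^{-2R-4}\,\zeta_i .
$$

The derivatives of $\mu_j$ up to order $R+1$ are bounded by $Cc_2$. For small $c_2$, the functions $\mu_j$ and $\mu_{j,\omega}$ are allowed.

We have $G_{j,\omega}=\{\Delta_{j,\omega}>0\}\subset W_j$, and (6.7) gives (6.5). It remains to check (6.6).

- If $i>j$, the two sets are disjoint, and $\int_{G_{j,\omega}}\Delta_{j,\omega}\,d\nu\ge cm_j^\kappa$.
- If $i<j$, the set $G_{i,\omega'}$ has measure at least $cm_i$ and is disjoint from $G_{j,\omega}$. On it, $|\mu_{j,\omega}|=c_2i^{-2R-4}\ge cm_i^{1/\alpha}$.

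Lemma 3 applies. $\square$

### 6.6. The operators $A_h$

*Proof of Lemma 1.* Let $(\epsilon_i)$ be independent signs on the space, and let $\sum_ic_i^2=1$. For $u\in\mathcal U(m)$ and $p\ge2$, Hölder's and Khintchine's inequalities give

$$
\Big|\Big\langle u,\sum_ic_i\epsilon_i\Big\rangle\Big|\le m^{1-1/p}\sqrt p .
$$

Take $p=2\log(e/m)$ and the supremum over $(c_i)$. This yields

$$
\sum_i\langle u,\epsilon_i\rangle^2\le Cm^2\log(e/m).
$$

Block $j$ is a union of at most $2^{hj}+2$ families of independent signs. These are one family $(\chi r_{j,i})_i$ for each $\chi$, the $s_l$ in the block, and the residual function. Summing over the families gives (C$_h$). $\square$

Together with Theorem 3(ii), this proves the upper bound in Theorem 4(ii).

*Proof of the lower bound in Theorem 4(ii) and of the third case of Theorem 5.* Let $j$ run over large multiples of $\lceil1/x\rceil$, and put $q_j=\lceil xj\rceil$. The $q_j$ are strictly increasing, and $q_j\ge l_j$ because $x\ge h$. Define

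$$
Q_j=\{s_1=\dots=s_{l_j}=1\},\qquad W_j=\{s_1=\dots=s_{q_j}=1\}\subset Q_j .
$$

Then $\nu(Q_j)\asymp N^{-h}$ and $\nu(W_j)\asymp m$.

Let $S_0\ge32$ be an absolute constant fixed below, and choose $j_1$ with $2^{j_1-1}>S_0$. We have $S_j\ge2^{j_1-1}$, $S_j\asymp N^{1-h}$ and $z\le1-h$. So there is an odd integer $S\asymp N^z$ with $S_0\le S\le S_j$.

With $\Omega\subset\{-1,1\}^S$ as in Section 6.5, put

$$
\xi_\omega=S^{-1/2}\sum_{i=1}^S\omega_i\,r_{j,i},\qquad
\Delta_{j,\omega}=t\,\mathbf 1_{Q_j}\,\xi_\omega,\qquad
\mu_j=-c_2\sum_{l\le q_j}l^{-\gamma-1}(1-s_l).
$$

*Regularity and information.* The indicator of $Q_j$ is the average of the products $\chi$ in the definition of $\Gamma_j$. Hence $\Delta_{j,\omega}$ lies in the span of $\Gamma_j$. Moreover

$$
\|\Delta_{j,\omega}\|_2^2\asymp t^2N^{-h}=c_1^2N^{-2\gamma},\qquad\|\Delta_{j,\omega}\|_\infty\le t\sqrt S\le CN^{1/2-\gamma}.
$$

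Its ellipsoid norm is thus at most $Cc_1$, and $I(\Delta_{j,\omega})\le Ct^2N^{-2\beta-h}$. So (6.3) holds.

Since $s_l$ has index at most $Cl$, the ellipsoid and supremum norms of $\mu_j$ are at most $Cc_2$. All the functions involved are allowed when $c_1$ and $c_2$ are small.

*Bayes sets.* The function $\mu_j$ vanishes on $W_j$. Outside $W_j$, we have $\mu_j\le-2c_2q_j^{-\gamma-1}$, which dominates $\|\Delta_{j,\omega}\|_\infty$ for large $j$. Therefore

$$
\mu_{j,\omega}\le\mu_j/2<0\ \text{ outside }W_j,\qquad G_{j,\omega}=W_j\cap\{\xi_\omega>0\}. \tag{6.9}
$$

*Condition (6.5).* Write $\xi_\omega=U+U'$ and $\xi_{\omega'}=U-U'$, where $U'$ collects the coordinates at which $\omega$ and $\omega'$ differ. The variables $U$, $U'$ and $\mathbf 1_{W_j}$ are independent. The integral in (6.5) equals

$$
t\,\nu(W_j)\,\mathbb E(|U'|-|U|)_+\ \ge\ t\,\nu(W_j)\,\mathbb P(|U|\le2)\,\mathbb P(|U'|\ge3).
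$$

The first probability is at least $3/4$ by Chebyshev's inequality. The sum $U'$ has at least $S/8$ terms. By the central limit theorem, the second probability exceeds a positive absolute constant once $S_0$ is large enough. This gives (6.5).

*Condition (6.6).* If $i>j$, the symmetric difference contains $G_{j,\omega}\setminus W_i$. On this set the integral equals

$$
t\,\nu(W_j\setminus W_i)\,\mathbb E(\xi_\omega)_+\ge cm_j^\kappa ,
$$

because $\nu(W_i)\le\nu(W_j)/2$.

If $i<j$, the symmetric difference contains $G_{i,\omega'}\cap\{s_{q_i+1}=-1\}$, which has measure $\nu(W_i)/4$. By (6.9), on this set

$$
|\mu_{j,\omega}|\ge c_2(q_i+1)^{-\gamma-1}\ge cm_i^{1/\alpha}.
$$

Lemma 3 now gives the lower bound.

*Margin assumption.* Let $\alpha\le1$ and $u>0$. Since $S$ is odd, $\xi_\omega$ never vanishes, and its atoms have mass at most $C/\sqrt S$. It follows that $\mathbb P(|\xi_\omega|\le y)\le Cy$ for every $y>0$. Hence

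$$
\nu\big(W_j\cap\{|\mu_{j,\omega}|\le u\}\big)\le Cm\min\{1,u/t\}\le Cm\,(u/t)^\alpha\le Cu^\alpha .
$$

Outside $W_j$, (6.9) shows that $|\mu_{j,\omega}|\le u$ forces $s_l=1$ for all $l\le q_j$ with $c_2l^{-\gamma-1}>u$. This part of the set is therefore empty, or has measure at most $2^{1-(c_2/u)^{1/(\gamma+1)}}\le Cu^\alpha$. The margin assumption holds. $\square$
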